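# On the conditioning of Lanczos inner products for the buckling eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shift-invert Lanczos method for the buckling problem $Ku=\lambda K_Gu$ needs an inner product in which $C=(K-\sigma K_G)^\dagger K$ is symmetric. For unsupported structures, Lin, Xie, Grimes and Bai obtain a positive definite one by a low-rank update of $K$. We ask whether any other inner product can do better. We study quasi-uniform finite element models, of mesh size $h$, of a free isotropic polyhedron with non-negative Poisson ratio. We assume that $K_G$ is non-degenerate on the rotations, and that the stress is Hölder continuous near an edge point carrying a transverse load. If the load is constant along the edge near that point, every inner product that makes $C$ symmetric has condition number at least $ch^{-2}$, and the low-rank update attains this order. Moreover, if the eigenvalues of $C$ stay bounded, there is one starting vector for which the Lanczos basis grows exponentially in all these inner products, in exact arithmetic. The growth reaches order $h^{-1}$ within $O(\log(1/h))$ steps. For loads that vary along the edge, both lower bounds hold up to a power of $\log(1/h)$.

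**Keywords:** buckling analysis, Lanczos method, condition number, lower bound, edge singularity

**Mathematics Subject Classifications:** 65F15, 65F35, 65N25

## 1 Introduction

Linear buckling analysis of an unsupported structure leads to the eigenvalue problem

$$Ku=\lambda K_Gu. \tag{1.1}$$

The $n\times n$ stiffness matrix $K$ is positive semi-definite, and the symmetric geometric stiffness matrix $K_G$ may be indefinite. Let $[Z_N\ Z_C]$ be a basis of the nullspace of $K$, where $Z_C$ spans the part shared with $K_G$. For a real shift $\sigma\ne0$ that is not an eigenvalue, Lin, Xie, Grimes and Bai [12] apply the Lanczos method to

$$C=(K-\sigma K_G)^\dagger K. \tag{1.2}$$

We call a real symmetric positive definite matrix $M$ *admissible* if $MC$ is symmetric. When the pencil is simultaneously diagonalizable, [12, Theorem 3] shows that

$$M=K+(K_GZ_N)H_N(K_GZ_N)^T+Z_CH_CZ_C^T \tag{1.3}$$

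is admissible for all positive definite $H_N$ and $H_C$.

The purpose of (1.3) is to limit the growth of the Lanczos basis $V_j=[v_1\ \dots\ v_j]$. From $V_j^TMV_j=I$ we get $\|V_j\|_2\le\lambda_{\min}(M)^{-1/2}$ and $\|v_1\|_2\ge\lambda_{\max}(M)^{-1/2}$, so

$$\|V_j\|_2\le\kappa_2(M)^{1/2}\|v_1\|_2 . \tag{1.4}$$

This raises two questions.

1. The admissible matrices form a cone of dimension at least $n$, which can contain far better matrices than (1.3). In the synthetic example of [12], for instance, $K$ and $K_G$ commute and the identity is admissible. Is there such room for improvement in a model of an elastic body?
2. Even if there is not, can some admissible inner product keep the basis from growing during the modest number of steps used in practice?

Earlier work on the growth concerns rounding errors in the nullspace of $K$. Nour-Omid et al. [15] correct the Ritz vectors, Meerbergen [14] uses implicit restarts, and Stewart [16] analyzes the information that is lost. In the theory of preconditioning, Manteuffel and Parter [13] show that the Euclidean condition number of one discrete elliptic operator preconditioned by another can be unbounded when their boundary conditions differ. We know of no earlier result that determines the best condition number over all admissible inner products for a buckling model.

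In this paper, we answer both questions in the negative for finite element models of a free elastic polyhedron with a transversely loaded edge. The precise assumptions are in §2.1. If the load is constant along a piece of the edge, the smallest condition number of an admissible matrix is of order $h^{-2}$. The simple choice of $H_N$ and $H_C$ made in [12] is then optimal up to a constant factor, among inner products of any rank or cost. If also the eigenvalues of $C$ stay bounded, the growth of order $h^{-1}$ that (1.4) allows for that choice occurs in every admissible inner product, within $O(\log(1/h))$ steps from a suitable starting vector. For a varying load we lose a logarithmic factor.

The proof uses solutions of the buckling equations that oscillate like $r^{i\eta}$, where $r$ is the distance to the edge. Such solutions go back to Kondrat'ev [11] and are known as black-hole waves for sign-changing materials [2]. Costabel et al. [5] use them to find essential spectrum of the Cosserat problem at corners and edges. Our cut-off functions follow their construction. The transport of energy between scales by operators of order zero is familiar from internal waves [4, 8]. Here we show that these waves exist for every edge angle and every non-zero transverse stress. We then show that a polynomial of low degree in $C$ carries a packet of them from the mesh scale to a much larger scale, on any quasi-uniform mesh.

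Section 2 describes the model and proves the bounds on the condition number. Section 3 treats the growth of the Lanczos basis, as well as inner products in which $C$ is only nearly symmetric. Examples follow in §4 and a closing remark in §5. The edge waves are constructed in Appendix A.

We write $\|\cdot\|_2$ for the Euclidean norm, $\kappa_2$ for the associated condition number, and $\|\cdot\|_M$ for the norm induced by $M$. A norm without subscript is the $L^2$ norm of a function. The symbols $\mathcal R$ and $\mathcal N$ stand for range and nullspace. We put $F:F'=\sum F_{jk}F'_{jk}$, $(\nabla u)_{jk}=\partial_ku_j$ and $\langle s\rangle=1+|s|$. The constants in $\lesssim$ and $\asymp$ depend on the body, the material, the stress, the element degree and the mesh regularity. They do not depend on $h$, $\sigma$ or $M$.

## 2 Theory

### 2.1 Finite element model

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz polyhedron. The material is isotropic, with shear modulus $1$ and first Lamé constant $\gamma\ge0$. Let $S$ be a bounded, real, symmetric stress field. For a square matrix $F$ put $\mathcal EF=F+F^T+\gamma(\operatorname{tr}F)I$, and define

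$$a(u,v)=\int_\Omega\mathcal E\nabla u:\overline{\nabla v},\qquad g(u,v)=\int_\Omega(\nabla u\,S):\overline{\nabla v},\qquad \|u\|_a=a(u,u)^{1/2}.$$

We use continuous Lagrange elements of a fixed degree on shape-regular, quasi-uniform tetrahedral meshes of size $h\le 1/e$. No boundary conditions are imposed. The matrices of $a$ and $g$ in the nodal basis are $K$ and $K_G$.

We identify a finite element function $u$ with its coefficient vector, which may be complex. For such $u$, for $w\in H^2(\Omega)$, and for the nodal interpolant $I_h$, the standard estimates [3] are

$$\|u\|\asymp h^{3/2}\|u\|_2,\qquad \|\nabla u\|\lesssim h^{1/2}\|u\|_2, \tag{2.1}$$

$$\|w-I_hw\|+h\|\nabla(w-I_hw)\|\lesssim h^2\|\nabla^2w\| . \tag{2.2}$$

The nullspace of $K$ consists of the rigid motions. Let $Z_C$ be an orthonormal basis of the translations, so that $K_GZ_C=0$. Let the columns of $Z_N$ be the rotations $z_j(x)=e_j\times x$. We make two assumptions.

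**(A1)** The $3\times3$ matrix $G=Z_N^TK_GZ_N=\int_\Omega((\operatorname{tr}S)I-S)\,dx$ is non-singular.

**(A2)** There is a point $x^0$ in the interior of an edge, of dihedral angle different from $\pi$, near which $S$ is Hölder continuous on $\overline\Omega$ with exponent $\beta\in(0,1]$. The quadratic form of $S(x^0)$ does not vanish identically on the plane perpendicular to the edge.

Let $\mathbf n_1,\mathbf n_2$ be the normals of the two faces at this edge. The last condition says that one of the surface loads $S\mathbf n_1,S\mathbf n_2$ has a component perpendicular to the edge at $x^0$. We call the load *uniform* if $S\mathbf n_1$ and $S\mathbf n_2$ are constant along the edge near $x^0$. Put

$$\Lambda=\begin{cases}h^{-1}&\text{if the load is uniform,}\\ h^{-1}(\log(1/h))^{-1/\beta}&\text{otherwise.}\end{cases} \tag{2.3}$$

By Korn's inequality, for each $v\in H^1(\Omega)$ there is a rotation $z$ with $\|\nabla(v-z)\|\lesssim\|v\|_a$. By (A1), $\|\nabla z\|\lesssim\sum_j|g(z,z_j)|$. Hence

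$$\|\nabla v\|\lesssim\|v\|_a+\sum_{j=1}^3|g(v,z_j)| . \tag{2.4}$$

Let $\mathcal X=\{u:\ Z_N^TK_Gu=0,\ Z_C^Tu=0\}$. The projection onto $\mathcal X$ along $\mathcal N(K)$ is

$$\Pi=(I-Z_CZ_C^T)(I-Z_NG^{-1}Z_N^TK_G). \tag{2.5}$$

On $\mathcal X$ the form $a$ is an inner product, and $\|\nabla v\|\lesssim\|v\|_a$ by (2.4). Define $T:\mathcal X\to\mathcal X$ by $a(Tu,v)=g(u,v)$ for all $v\in\mathcal X$. Then $T$ is self-adjoint with respect to $a$, and $\|T\|_a\le\Theta$ with $\Theta$ independent of $h$.

The spaces $\mathcal X$ and $\mathcal N(K)$ are orthogonal for both $a$ and $g$. So the pencil is simultaneously diagonalizable, and $KTu=K_Gu$ on $\mathcal X$. For real $t$ we also have

$$a((t-T)\Pi u,v)=t\,a(u,v)-g(u,v),\qquad u\in\mathbb C^n,\ v\in\mathcal X. \tag{2.6}$$

The condition on the shift means that $I-\sigma T$ is invertible. Then $\mathcal N(K-\sigma K_G)=\mathcal R(Z_C)$, and

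$$C=(I-\sigma T)^{-1}\ \text{ on }\mathcal X,\qquad C=0\ \text{ on }\mathcal N(K). \tag{2.7}$$

In particular, $\mathcal X$ is the range of $C$.

### 2.2 Edge waves

Take $x^0$ as the origin and the edge as the $x_3$-axis, and write $x'=(x_1,x_2)=(r\cos\theta,r\sin\theta)$. Near the origin, $\Omega$ coincides with $\Gamma\times\mathbb R$ for a sector $\Gamma=\{r>0,\ \theta_1<\theta<\theta_2\}$. Let $S_0$ be the leading $2\times2$ block of $S(0)$, which is non-zero by (A2). For plane vector fields put

$$q_t(u,v)=\int_\Gamma(t\,\mathcal E\nabla u-\nabla u\,S_0):\overline{\nabla v}\,dx' .$$

**Theorem 1.** *Let $\theta_2-\theta_1\in(0,2\pi)\setminus\{\pi\}$, let $\gamma\ge0$, and let $S_0\neq0$ be real symmetric. There exist*

- *a compact interval $J$ of positive length with $0\notin J$,*
- *a smooth real function $t(\eta)$ on $J$ whose derivative does not vanish,*
- *functions $\phi_\eta(\theta)\in\mathbb C^2$ and $Y_\eta(\theta)\in\mathbb C^{2\times2}$, smooth on $J\times[\theta_1,\theta_2]$, with $\phi_\eta\not\equiv0$,*

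*such that $U_\eta=r^{i\eta}\phi_\eta(\theta)$ satisfies*

$$q_{t(\eta)}\big(\xi(\log r)U_\eta,\,v\big)=\int_\Gamma\xi'(\log r)\,r^{i\eta-1}\,Y_\eta:\overline{\nabla v}\,dx' \tag{2.8}$$

*for all $\xi\in C_c^\infty(\mathbb R)$ and all $v$ that are $H^1$ on bounded parts of $\Gamma$.*

The proof is in Appendix A.

**Remark 1.** The wave $U_\eta$ has the same energy in every annulus $R<r<eR$. By (2.8), a truncated wave leaves a residual only where it is cut off, however many annuli it covers.

### 2.3 Conditioning of the inner product

The choice of (1.3) used in [12, Example 2] is

$$M_0=K+\omega\sum_{j=1}^3\frac{(K_Gz_j)(K_Gz_j)^T}{\|K_Gz_j\|_2^2}+\omega Z_CZ_C^T,\qquad\omega=\|K\|_1 . \tag{2.9}$$

Our main result compares it with all admissible matrices.

**Theorem 2.** *Assume (A1) and (A2), and let $h$ be sufficiently small. Then*

*(i) every admissible matrix $M$ satisfies $\kappa_2(M)\gtrsim\Lambda^2$;*

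*(ii) $\kappa_2(M_0)\lesssim h^{-2}$.*

*In particular, for a uniform load, $\inf_M\kappa_2(M)\asymp\kappa_2(M_0)\asymp h^{-2}$.*

Three lemmas prepare the proof. The first turns the edge waves into approximate eigenvectors of $T$.

Fix $\delta_0\le1$ so small that $\Omega$ agrees with $\Gamma\times\mathbb R$ for $r,|x_3|<2\delta_0$, and that the local hypotheses on $S$ hold there. Fix real functions $b,\zeta\in C_c^\infty(-1,1)$ with $\int b^2=1$ and $\sum_{k\in\mathbb Z}\zeta(s+k)=1$. For $e^2h\le\delta\le\delta_0$ put

$$N=\lfloor\log(\delta/h)\rfloor,\qquad r_k=\delta e^{-k},\qquad b_\delta(x_3)=\delta^{-1/2}b(x_3/\delta).$$

Thus $h\le r_N<eh$. We regard plane fields as spatial fields with zero third component. With $\Phi_\eta=\zeta(\log r)U_\eta$, define

$$u_{\eta,k}(x)=b_\delta(x_3)\,\Phi_\eta(x'/r_k),\qquad u_\eta=\sum_{k=1}^Ne^{-ik\eta}u_{\eta,k}.$$

The homogeneity of $U_\eta$ gives

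$$u_\eta=b_\delta(x_3)\,\xi_N(\log(r/\delta))\,U_\eta(x'/\delta),\qquad\xi_N(s)=\sum_{k=1}^N\zeta(s+k), \tag{2.10}$$

and $\xi_N=1$ on $[-N,-1]$. By scaling and (2.2), for $1\le k\le N$,

$$\begin{gathered}\|\nabla^ju_{\eta,k}\|\lesssim r_k^{1-j}\quad(j=0,1,2),\qquad\|\partial_3u_{\eta,k}\|\lesssim e^{-k},\\ \|I_hu_{\eta,k}\|\lesssim r_k,\qquad\|\nabla(u_{\eta,k}-I_hu_{\eta,k})\|\lesssim e^{k-N}.\end{gathered} \tag{2.11}$$

The same bounds hold for the first two derivatives in $\eta$. The constants do not depend on $\delta$ or $k$.

**Lemma 1.** *Let $\vartheta=0$ for a uniform load and $\vartheta=\delta^\beta$ otherwise. There are functions $f_k:J\to\mathcal X$ such that*

$$(t(\eta)-T)\,\Pi I_hu_\eta=\sum_{k=1}^Ne^{-ik\eta}f_k(\eta)$$

*and, for $l=0,1,2$ and uniformly in $\delta$,*

$$\|\partial_\eta^lf_k\|_a\lesssim\varepsilon_k:=e^{-2\beta k/3}+e^{k-N}+\vartheta .$$

*Proof.* Write $t=t(\eta)$. By (2.6), the left side represents the functional

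$$v\mapsto\sum_ke^{-ik\eta}\big[t\,a(I_hu_{\eta,k},v)-g(I_hu_{\eta,k},v)\big],\qquad v\in\mathcal X .$$

Since $\|\nabla v\|\lesssim\|v\|_a$ on $\mathcal X$, it suffices to split this functional into terms $e^{-ik\eta}R(\eta,v)$, a bounded number for each $k$, with $|\partial_\eta^lR|\lesssim\varepsilon_k\|\nabla v\|$.

In each term $R$ below, $\eta$ enters only through $t(\eta)$, $\Phi_\eta$, $Y_\eta$, and $(r/r_k)^{i\eta}$ with $|\log(r/r_k)|\le1$. The derivatives in $\eta$ therefore obey the same bounds as the term itself.

We first simplify the $k$th bracket. By (2.11), removing $I_h$ changes it by $O(e^{k-N})\|\nabla v\|$. Next,

$$\nabla u_{\eta,k}=b_\delta\operatorname{diag}(F,0)+(\partial_3u_{\eta,k})e_3^T,$$

where $F(x')$ is the plane gradient of $\Phi_\eta(x'/r_k)$. Dropping the second summand changes the bracket by $O(e^{-k})\|\nabla v\|$.

The product $\operatorname{diag}(F,0)S$ involves only the first two rows of $S$, which are determined by $S\mathbf n_1$ and $S\mathbf n_2$. On the support of $u_{\eta,k}$, these rows differ from their values at the origin by $O(r_k^\beta+\vartheta)$. So replacing $S$ by $S(0)$ changes the bracket by $O(e^{-\beta k}+\vartheta)\|\nabla v\|$.

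After these changes the bracket equals

$$\int_\Omega b_\delta\,\big[\operatorname{diag}(t\mathcal EF-FS_0,\,0)+d(x')e_3^T\big]:\overline{\nabla v}\,dx,$$

where the vector $d$ depends linearly on $F$ and $|d|\lesssim1/r_k$. In the term with $d$ we integrate by parts in $x_3$. Let $v_\Omega$ be the mean of $v$. The Hölder and Sobolev inequalities bound this term by

$$\|b_\delta'd\|_{L^{6/5}}\|v-v_\Omega\|_{L^6}\lesssim\delta^{-3/2}r_k^{-1}(\delta r_k^2)^{5/6}\|\nabla v\|=e^{-2k/3}\|\nabla v\| .$$

It remains to sum the plane terms over $k$, with their factors $e^{-ik\eta}$. We use (2.10) and apply (2.8) for each fixed $x_3$. The sum is

$$\int_\Omega b_\delta\,\xi_N'(\log(r/\delta))\,r^{-1}(r/\delta)^{i\eta}\operatorname{diag}(Y_\eta,0):\overline{\nabla v}\,dx .$$

The integrand vanishes outside the shells $r_1<r<er_1$ and $r_N/e<r<r_N$. On these shells write $(r/\delta)^{i\eta}=e^{-ik\eta}(r/r_k)^{i\eta}$, with $k=1$ and $k=N$ respectively. The $L^2$ norm of $b_\delta/r$ on either shell is $O(1)$. Since $\varepsilon_1,\varepsilon_N\gtrsim1$, both terms have the required form. $\square$

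The second lemma superposes these approximate eigenvectors. It produces a packet at the mesh scale that a function of $T$ moves to the scale $he^L$.

**Lemma 2.** *There is a real function $\psi\in C_c^\infty(\mathbb R)$, independent of $h$, with the following property. For sufficiently small $h$ there are an integer $L_*\ge1$ with $\Lambda\lesssim e^{L_*}\le\Lambda$, a vector $y\in\mathcal X$, and linear functionals $\ell_1,\dots,\ell_{L_*}$ on $\mathcal X$ such that*

$$\|y\|_a\lesssim1,\qquad\|y\|\lesssim h, \tag{2.12}$$

$$|\ell_L(v)|\lesssim\min\{\|v\|_a,\ (he^L)^{-1}\|v\|\}, \tag{2.13}$$

$$|\ell_L(e^{-iL\psi(T)}y)|\ge\tfrac12 . \tag{2.14}$$

*Proof.* Since $t'\ne0$, we can choose $\psi$ with $\psi(t(\eta))=\eta$ on $J$. Fix a smooth function $\chi\not\equiv0$ supported in the interior of $J$.

Take $\delta=\delta_1h\Lambda$, where $\delta_1\le\delta_0$. Then $N\le\log(1/h)$ and $N\vartheta\le\delta_1^\beta$. Let $m$ be a large integer. We will fix $\delta_1$ and $m$ in Step 3, and until then no constant depends on them. We assume $h$ so small that $L_*:=N-2m\ge1$.

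*Step 1: transport.* For real $\tau$ define

$$w_k(\tau)=\int_J\chi(\eta)e^{i(\tau-k)\eta}u_{\eta,k}\,d\eta,\qquad w(\tau)=\Pi I_h\sum_{k=1}^Nw_k(\tau)=\int_J\chi(\eta)e^{i\tau\eta}\,\Pi I_hu_\eta\,d\eta .$$

Two integrations by parts in $\eta$ and (2.11) give

$$\|\nabla I_hw_k\|\lesssim\langle\tau-k\rangle^{-2},\qquad\|\nabla(w_k-I_hw_k)\|\lesssim e^{k-N}\langle\tau-k\rangle^{-2}. \tag{2.15}$$

We have $\eta-\psi(T)=\Psi_\eta\,(t(\eta)-T)$, where

$$\Psi_\eta=\int_0^1\psi'\big(sT+(1-s)t(\eta)\big)\,ds .$$

By the spectral theorem, $\Psi_\eta$ and its first two derivatives in $\eta$ have operator norm $O(1)$ with respect to $a$. Lemma 1 gives

$$w'(\tau)-i\psi(T)w(\tau)=i\sum_k\int_Je^{i(\tau-k)\eta}\,\chi(\eta)\Psi_\eta f_k(\eta)\,d\eta .$$

Integrating by parts twice and using $\langle s+s'\rangle\le\langle s\rangle\langle s'\rangle$, we obtain

$$\|w'-i\psi(T)w\|_a\lesssim\sum_k\varepsilon_k\langle\tau-k\rangle^{-2}\lesssim\langle\tau\rangle^{-2}+\langle N-\tau\rangle^{-2}+\vartheta .$$

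The operators $e^{-i\tau\psi(T)}$ are unitary with respect to $a$. For $1\le L\le L_*$, integrate the derivative of $e^{-i\tau\psi(T)}w(\tau)$ over $[N-m-L,\,N-m]\subset[m,N-m]$. This yields

$$\|e^{-iL\psi(T)}w(N-m)-w(N-m-L)\|_a\lesssim m^{-1}+\delta_1^\beta . \tag{2.16}$$

*Step 2: the functionals.* Let $P=\int_J\chi(\eta)U_\eta\,d\eta$. As a function of $\log r$, this is a Fourier transform of $\chi\phi_\eta$. So $P$ is not zero, and it tends to zero as $r\to\infty$. It is therefore not a rigid motion, and its symmetric gradient is not identically zero.

Fix a smooth complex $2\times2$ field $\Xi=\Xi^T$ with compact support in $\Gamma$ and $\int_\Gamma\nabla P:\Xi=1$. With $\tau=N-m-L$ and $r_\tau=\delta e^{-\tau}\ge he^L$, put

$$\ell_L(v)=r_\tau^{-1}\int_\Omega b_\delta(x_3)\,\nabla v:\operatorname{diag}\big(\Xi(x'/r_\tau),0\big)\,dx .$$

For large $m$ the integrand is supported in $r_N\le r\le r_1$. Since $\Xi$ is symmetric, $|\ell_L(v)|\lesssim\|v\|_a$ for all $v\in H^1(\Omega)$. Integration by parts gives $|\ell_L(v)|\lesssim r_\tau^{-1}\|v\|$. This proves (2.13).

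On that support, (2.10) shows that $\sum_kw_k(\tau)=b_\delta P(x'/r_\tau)$. Hence $\ell_L(\sum_kw_k(\tau))=1$. The functional vanishes on rigid motions, so $\Pi$ does not affect it. By (2.15),

$$|\ell_L(w(\tau))-1|\lesssim\sum_ke^{k-N}\langle\tau-k\rangle^{-2}\lesssim m^{-2}. \tag{2.17}$$

*Step 3: the vector $y$.* Put

$$u=I_h\sum_{k=N-2m}^Nw_k(N-m),\qquad y=\Pi u .$$

By (2.15), $\|\nabla u\|\lesssim1$ and $\|y-w(N-m)\|_a\lesssim m^{-1}$. Together with (2.16) and (2.17), this gives

$$|\ell_L(e^{-iL\psi(T)}y)-1|\lesssim m^{-1}+\delta_1^\beta .$$

Fix $m$ and $\delta_1$, independently of $h$, so that the left side is at most $1/2$. Then (2.14) holds, and $\Lambda\lesssim e^{L_*}\le\Lambda$.

Finally, $\|y\|_a=\|u\|_a\lesssim1$. All radii $r_k$ occurring in $u$ are $O(h)$. So $\|u\|\lesssim h$ by (2.11), and the support of $u$ has volume $O(h^2)$. The Cauchy–Schwarz inequality then gives $|g(u,z_j)|\lesssim h$. By (2.5) and (2.1), $\|y\|\lesssim h$. $\square$

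The third lemma replaces the function of $T$ by a polynomial in $C$.

**Lemma 3.** *There is a constant $c_\sigma$, depending on $\sigma$ but not on $h$, with the following property. Let $\rho$ be at least the spectral radius of $C$, and let $1\le L\le L_*$. Then there is a complex polynomial $p_L$ of degree less than $c_\sigma(1+\rho)L$ such that*

$$|p_L|\le2\ \text{ on }[-\rho-1,\rho+1],\qquad\|p_L(C)y\|_2\gtrsim e^L\|y\|_2 .$$

*Proof.* Let $\tilde\psi(\mu)=\psi\big((\mu-1)/(\sigma\mu)\big)$ for $\mu\ne0$, and let $\tilde\psi(0)=0$. Since $\psi$ has compact support, $\tilde\psi$ vanishes near $0$ and has a bounded derivative on $\mathbb R$. By (2.7), $\tilde\psi(C)=\psi(T)$ on $\mathcal X$.

Jackson's theorem [7] states that a function with Lipschitz constant $A$ on $[-R,R]$ is within $O(AR/d)$ of a polynomial of degree $d$. So for any fixed $\epsilon_0\in(0,1]$, a polynomial $p_L$ of the stated degree approximates $e^{-iL\tilde\psi}$ within $\epsilon_0$ on $[-\rho-1,\rho+1]$. Then

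$$\|p_L(C)y-e^{-iL\psi(T)}y\|_a\le\epsilon_0\|y\|_a .$$

For a small enough constant $\epsilon_0$, Lemma 2 gives $|\ell_L(p_L(C)y)|\ge1/4$. By (2.13) and (2.12),

$$\|p_L(C)y\|\gtrsim he^L\gtrsim e^L\|y\| .$$

Now apply (2.1). $\square$

*Proof of Theorem 2.* For (i), note that $y\neq0$ by (2.14). If $M$ is admissible, then $C$ is self-adjoint in the $M$-inner product, so $\|p_{L_*}(C)\|_M\le2$. By Lemma 3,

$$\Lambda\lesssim\|p_{L_*}(C)\|_2\le\kappa_2(M)^{1/2}\|p_{L_*}(C)\|_M\le2\kappa_2(M)^{1/2}. \tag{2.18}$$

For (ii), each column of $K$ has $O(1)$ non-zero entries. They are of size $O(h)$, and the diagonal entries are $\gtrsim h$. Thus $\omega\asymp h$ and $\|M_0\|_2\le5\omega\lesssim h$.

By (2.1), $|g(u,z_j)|\lesssim h^{1/2}\|u\|_2$ for all $u$, so $\|K_Gz_j\|_2^2\lesssim h$. For real $u$, (2.4) now gives

$$u^TM_0u\gtrsim\|u\|_a^2+\sum_jg(u,z_j)^2+h\|Z_C^Tu\|_2^2\gtrsim\|\nabla u\|^2+h\|Z_C^Tu\|_2^2 .$$

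By (2.1) and Poincaré's inequality,

$$\|(I-Z_CZ_C^T)u\|_2\le\|u-u_\Omega\|_2\lesssim h^{-3/2}\|\nabla u\| .$$

Hence $\lambda_{\min}(M_0)\gtrsim h^3$, which proves (ii). $\square$

**Remark 2.** If $W$ is a real non-singular matrix of eigenvectors of $C$, then $(WW^T)^{-1}$ is admissible. So $\kappa_2(W)\gtrsim\Lambda$ under (A1) and (A2), however the columns are scaled. This applies in particular to the transformation to canonical form in [12, Theorem 1].

## 3 Shift-invert Lanczos method

### 3.1 Growth of the Lanczos vectors

A large condition number need not show up in a short Lanczos run. The low degree in Lemma 3 implies that here it can.

Let $V_j$ be the $M$-orthonormal Lanczos basis of $\operatorname{span}\{v_1,Cv_1,\dots,C^{j-1}v_1\}$, computed in exact arithmetic. If the process terminates before step $j$, then $V_j$ consists of all the vectors produced.

**Theorem 3.** *Assume (A1) and (A2), and let $h$ be sufficiently small. Let $\rho$ be the spectral radius of $C$. There is a real starting vector in $\mathcal R(C)$ such that, for every admissible $M$ and every $j\ge1$,*

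$$\frac{\|V_j\|_2}{\|v_1\|_2}\gtrsim\min\Big\{\exp\Big(\frac{j}{2c_\sigma(1+\rho)}\Big),\ \Lambda\Big\}. \tag{3.1}$$

*Proof.* We first pass from $y$ to a real vector. Let $y_\varphi=\operatorname{Re}(e^{i\varphi}y)\in\mathcal X$ and $A_L=\|p_L(C)y\|_2$. Taking the component in the direction of $p_L(C)y$ gives

$$\|p_L(C)y_\varphi\|_2\ge\tfrac12|e^{2i\varphi}A_L+B_L|$$

for a number $B_L$ that does not depend on $\varphi$. So the set of $\varphi\in[0,2\pi]$ with $\|p_L(C)y_\varphi\|_2\le\epsilon A_L$ has measure $O(\epsilon)$.

Take $\epsilon=c_0e^{-L/2}$ for $L<L_*$ and $\epsilon=c_0$ for $L=L_*$. For a small absolute constant $c_0$, these sets do not cover $[0,2\pi]$. Choose $\varphi$ outside them, and let $v_1=y_\varphi/\|y_\varphi\|_M$. Since $\|y_\varphi\|_2\le\|y\|_2$, Lemma 3 gives

$$\frac{\|p_L(C)v_1\|_2}{\|v_1\|_2}\gtrsim\begin{cases}e^{L/2},&L<L_*,\\ \Lambda,&L=L_*.\end{cases} \tag{3.2}$$

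Now let $L=\min\{L_*,\lfloor j/(c_\sigma(1+\rho))\rfloor\}$. If $L=0$, then (3.1) follows from $\|V_j\|_2\ge\|v_1\|_2$. Otherwise $p_L$ has degree less than $j$, so $p_L(C)v_1=V_js$ for some vector $s$. We have $\|s\|_2=\|p_L(C)v_1\|_M\le2$. Therefore $\|V_j\|_2\ge\frac12\|p_L(C)v_1\|_2$, and (3.2) proves (3.1). $\square$

**Remark 3.** For a fixed shift, $\rho$ is bounded as long as $\sigma$ stays away from the eigenvalues. For example, $\rho\le(1-|\sigma|\Theta)^{-1}$ if $|\sigma|\Theta<1$. With bounded $\rho$ and a uniform load, the ratio in (3.1) reaches order $h^{-1}$ after $O(\log(1/h))$ steps. For $M_0$ it never exceeds that order, by (1.4) and Theorem 2(ii). The growth also appears in individual vectors, because $\max_{k\le j}\|v_k\|_2\ge j^{-1/2}\|V_j\|_2$.

### 3.2 Approximate symmetry

One might hope to gain conditioning by accepting a small departure from symmetry. The exponent in Theorem 2(i) is stable under this relaxation.

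**Theorem 4.** *Assume (A1) and (A2), and let $h$ be sufficiently small. Let $M$ be any symmetric positive definite matrix with $\|C\|_M\le\rho$ and $\|C-M^{-1}C^TM\|_M\le2\epsilon$. Then*

$$\kappa_2(M)\gtrsim\Lambda^{\,2-2c_\sigma(1+\rho)\epsilon}.$$

*Proof.* The numerical range of $C$ in the $M$-inner product lies in the rectangle $|\operatorname{Re}z|\le\rho$, $|\operatorname{Im}z|\le\epsilon$. Let $p=p_{L_*}$ have degree $d$, and put $R=\rho+1$.

Since $|p|\le2$ on $[-R,R]$, Bernstein's lemma [7] gives $|p(z)|\le2e^{d\,\mathcal G(z)}$. Here $\mathcal G$ is the Green function of $\mathbb C\setminus[-R,R]$ with pole at infinity. It vanishes on $[-R,R]$, and

$$|\nabla\mathcal G(z)|=|z^2-R^2|^{-1/2}\le1\qquad\text{for non-real } z \text{ with }|\operatorname{Re}z|\le\rho .$$

Hence $|p|\le2e^{d\epsilon}$ on the rectangle.

By the theorem of Crouzeix and Palencia [6], $\|p(C)\|_M$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range. As $d<c_\sigma(1+\rho)L_*$ and $e^{L_*}\le\Lambda$, we get $\|p(C)\|_M\lesssim\Lambda^{c_\sigma(1+\rho)\epsilon}$. The first two inequalities of (2.18) complete the proof. $\square$

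## 4 Examples

**Example 1.** Let $\Omega$ be any polyhedron as in §2.1. Let $S$ be a constant stress, no two of whose principal values add up to zero. Such a stress is in equilibrium with the surface loads $S\mathbf n$.

The eigenvalues of $G$ are the volume of $\Omega$ times the pairwise sums of the principal values, so (A1) holds. The polyhedron has edges in at least three directions, and a non-zero quadratic form cannot vanish on three distinct planes through the origin. So (A2) holds at some edge, with a uniform load.

For every such body and stress, the optimal condition number is therefore of order $h^{-2}$, and $M_0$ attains this order. An instance with indefinite $K_G$ is the unit cube with $S=\operatorname{diag}(1,2,-4)$.

**Example 2.** The lower bound is not a consequence of the conditioning of $K$ alone. Keep the matrix $K$ of Example 1. Replace $K_G$ by a symmetric matrix that commutes with $K$ and whose nullspace consists of the translations. The new pencil is simultaneously diagonalizable and has the same nullspaces as before. But now $C$ is symmetric, so $M=I$ is admissible.

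## 5 Concluding Remark

For free elastic polyhedra that satisfy (A1) and (A2), the low-rank inner product of [12] cannot be improved by more than a constant factor in condition number when the load is uniform. Otherwise the possible gain is at most a power of $\log(1/h)$, and we do not know whether that power is needed. The results are asymptotic in $h$ and refer to the nodal basis. Theorem 3 concerns a worst-case starting vector and makes no claim about random ones. Shell models, graded meshes, and bodies without a transversely loaded edge are not covered.

## Appendix A. Edge waves in a plane sector

Replacing $(S_0,t)$ by $(-S_0,-t)$ only changes the sign of $q_t$. After this change if needed, and a rotation of the plane, we may assume

$$S_0=\operatorname{diag}(s_1,s_2),\qquad s_1>0,\qquad s_1\ge|s_2| .$$

Put $\mathcal L_tF=t\mathcal EF-FS_0$. For a real unit vector $e$, for $w\in\mathbb C^2$ and for $t\ge0$,

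$$\begin{gathered}\mathcal E(we^T):\overline{we^T}=|w|^2+(1+\gamma)|e^Tw|^2\ge|w|^2,\\ \mathcal L_t(we^T):\overline{we^T}\ge(t-s_1)|w|^2 .\end{gathered} \tag{A.1}$$

With the polar unit vectors $e_r,e_\theta$ and with $\nu\in\mathbb C$,

$$\nabla(r^\nu\phi(\theta))=r^{\nu-1}D_\nu\phi,\qquad D_\nu\phi=\nu\,\phi e_r^T+\phi'e_\theta^T .$$

The first lemma says that a face becomes unstable before the interior does. This is the surface instability studied by Biot [1]. The argument is in the spirit of the variational proof of the existence of Rayleigh waves [9].

**Lemma 4.** *There is a smooth field $u$ with compact support in $\overline\Gamma\setminus\{0\}$ such that $q_{s_1}(u,u)<0$.*

*Proof.* For scalar functions $f$ and $f_*$, direct computation gives

$$q_{s_1}(fe_2,fe_2)=\big((2+\gamma)s_1-s_2\big)\int_\Gamma|\partial_2f|^2,$$

$$q_{s_1}(fe_2,f_*e_1)=s_1\int_\Gamma\big(\partial_1f\,\overline{\partial_2f_*}+\gamma\,\partial_2f\,\overline{\partial_1f_*}\big).$$

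The two rays bounding $\Gamma$ are not parallel. So one of them has an inner unit normal $\mathbf n$ with $\mathbf n^Te_2\neq0$. Take a small disc centred at a point of this ray, in which $\Gamma$ is the half-plane $\mathbf n^Tx'>0$. Let $f_0$ be a real smooth function supported in the disc and non-zero at its centre. For large $k$ put

$$f=f_0e^{ikx_1},\qquad f_*=e^{-k\mathbf n^Tx'}f .$$

Then $q_{s_1}(fe_2,fe_2)=O(1)$ and $q_{s_1}(f_*e_1,f_*e_1)=O(k)$, while

$$q_{s_1}(fe_2,f_*e_1)=-ik\,s_1(\mathbf n^Te_2)\int_{\text{ray}}f_0^2+O(1).$$

For large $k$ this violates the Cauchy–Schwarz inequality. Hence the Hermitian form $q_{s_1}$ is not positive semi-definite on the span of these two fields. $\square$

Next consider the boundary value problem

$$\Sigma=\mathcal L_tD_\nu\phi,\qquad(\Sigma e_\theta)'+\nu\,\Sigma e_r=0,\qquad\Sigma e_\theta=0\ \text{ at }\theta_1,\theta_2 . \tag{A.2}$$

For $t>s_1$, (A.1) shows that the coefficient of $\phi'$ in $\Sigma e_\theta$ is invertible. So the differential equation is a regular linear first-order system for $(\phi,\Sigma e_\theta)\in\mathbb C^4$. Its coefficients are polynomial in $\nu$ and smooth in $(t,\theta)$.

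**Lemma 5.** *For fixed $t>s_1$, the values of $\nu$ for which (A.2) has a non-zero solution are isolated.*

*Proof.* Consider the solutions of the differential equation with $\Sigma e_\theta=0$ at $\theta_1$. Let $\Delta(\nu)$ be the determinant of the linear map $\phi(\theta_1)\mapsto(\Sigma e_\theta)(\theta_2)$. It is an entire function whose zeros are the values in question. We show that $\Delta(1)\ne0$.

For $\nu=1$ and a constant $2\times2$ matrix $F$, the function $\phi=Fe_r$ has $D_1\phi=F$ and solves the differential equation. These solutions form a space of dimension four, so there are no others.

The vectors $e_\theta(\theta_1)$ and $e_\theta(\theta_2)$ are independent. The boundary conditions therefore force $\mathcal L_tF=0$, that is,

$$\begin{bmatrix}(2+\gamma)t-s_1&\gamma t\\ \gamma t&(2+\gamma)t-s_2\end{bmatrix}\begin{bmatrix}F_{11}\\F_{22}\end{bmatrix}=0,\qquad\begin{bmatrix}t-s_2&t\\t&t-s_1\end{bmatrix}\begin{bmatrix}F_{12}\\F_{21}\end{bmatrix}=0 .$$

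The first matrix is positive definite. Since $s_1+s_2\ge0$ and $t>s_1$, the second has determinant

$$s_1s_2-t(s_1+s_2)\le-s_1^2<0 .$$

Thus $F=0$. $\square$

*Proof of Theorem 1.* For real $\eta$, let $A_\eta$ and $B_\eta$ be the bounded self-adjoint operators on $H^1((\theta_1,\theta_2);\mathbb C^2)$ with the quadratic forms

$$\int\mathcal ED_{i\eta}\phi:\overline{D_{i\eta}\phi}\,d\theta\qquad\text{and}\qquad\int(D_{i\eta}\phi\,S_0):\overline{D_{i\eta}\phi}\,d\theta .$$

Both are polynomials in $\eta$. Terms that contain an undifferentiated $\phi$ give compact operators. So by (A.1), $A_\eta$ is a compact perturbation of a uniformly positive operator. Likewise, $s_1A_\eta-B_\eta$ is a compact perturbation of a positive semi-definite operator.

The operator $A_\eta$ is positive semi-definite. If $A_\eta\phi=0$, then $r^{i\eta}\phi$ has zero symmetric gradient. It is then a bounded rigid motion on $\Gamma$, hence a constant. For $\eta\ne0$ this forces $\phi=0$. Thus $A_\eta$ is uniformly positive for each $\eta\ne0$.

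The operators

$$Q_\eta=A_\eta^{-1/2}B_\eta A_\eta^{-1/2},\qquad\eta\ne0,$$

form a real-analytic self-adjoint family. Their essential spectrum lies in $(-\infty,s_1]$.

Let $u$ be the field of Lemma 4, and let $\hat u(\eta)$ be its unitary Fourier transform in the variable $\log r$. Plancherel's theorem gives

$$0>q_{s_1}(u,u)=\int_{\mathbb R}\big((s_1A_\eta-B_\eta)\hat u(\eta),\hat u(\eta)\big)_{H^1}\,d\eta .$$

So for some $\eta_0\ne0$ the operator $Q_{\eta_0}$ has spectrum above $s_1$. This part of the spectrum consists of isolated eigenvalues of finite multiplicity.

By Rellich's theorem [10, Chapter VII], such an eigenvalue of an analytic self-adjoint family lies on an analytic branch of eigenvalues with analytic eigenvectors. Near $\eta_0$ we thus obtain analytic $t(\eta)>s_1$ and $\phi_\eta\ne0$ with

$$\big(t(\eta)A_\eta-B_\eta\big)\phi_\eta=0 .$$

This is the weak form of (A.2) with $\nu=i\eta$. The initial value $\phi_\eta(\theta_1)$ is analytic in $\eta$, so the differential equation shows that $\phi_\eta(\theta)$ is jointly smooth. By Lemma 5, $t(\eta)$ is not constant. We choose $J$ near $\eta_0$ so that $t'\neq0$ on $J$.

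It remains to prove (2.8). With $t=t(\eta)$ and $\Sigma=\mathcal L_tD_{i\eta}\phi_\eta$, define

$$Y_\eta=\mathcal L_t(\phi_\eta e_r^T)-\frac1{i\eta}\Sigma e_\theta e_\theta^T,\qquad E=r^{i\eta-1}\Big(\xi\,\Sigma+\frac{\xi'}{i\eta}\Sigma e_\theta e_\theta^T\Big),$$

where $\xi$ and $\xi'$ are evaluated at $\log r$. Then

$$\mathcal L_t\nabla(\xi U_\eta)=E+\xi'r^{i\eta-1}Y_\eta .$$

By (A.2), $Ee_\theta=0$ on both rays, and the row-wise divergence is

$$\operatorname{div}E=r^{i\eta-2}\Big(\xi+\frac{\xi'}{i\eta}\Big)\big(i\eta\,\Sigma e_r+(\Sigma e_\theta)'\big)=0 .$$

Since $E$ has compact support in $\overline\Gamma\setminus\{0\}$, it follows that $\int_\Gamma E:\overline{\nabla v}=0$. This proves (2.8). $\square$
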